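\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\seff}{\sigma_{\text{eff}}}
\newcommand{\E}{\mathbb{E}}

\title{Notes on the Sharp Limits of Monotonicity\\ for the Sampled Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one step of the Sampled Gaussian Mechanism, results of R\"ais\"a et al.\ and Kalinin show that the effective noise $\seff=\sigma(q)/q$ decreases with the sampling rate $q$ whenever $\epsilon,q\ge4\delta$. We determine, as $\delta\to0$, how far this statement extends to $T$ steps. There is a sharp threshold at $\epsilon=(2+2\sqrt2)\log(1/\delta)$. Below it the statement holds for every $T$, and above it the statement fails already for $T=2$. Above the threshold, the largest factor by which a higher rate can increase $\seff$ is $\sqrt2-(1+\epsilon/\log(1/\delta))^{-1/2}+o(1)$. Moreover, for all $T$ and all $\epsilon,q\ge4\delta$, multiplying $q$ by $\sqrt2$ strictly reduces $\seff$, and no smaller constant has this property.
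\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent runs the Sampled Gaussian Mechanism $T$ times. Each step includes every record with probability $q$ and adds noise of scale $\sigma(q)$, calibrated so that the whole run has privacy parameters $(\epsilon,\delta)$. The unbiased gradient estimate then carries noise of scale $\seff=\sigma(q)/q$. \citet{subsampling} asked how this quantity depends on $q$. For $T=1$ they showed that it decreases under a condition which \citet{kalinin} later verified for all $\epsilon,q\ge4\delta$. For fixed rates and $T\to\infty$ they showed that the dependence on $q$ disappears. For finite $T>1$ their experiments suggest that $\seff$ still decreases, but we know of no published proof or counterexample.

We find where monotonicity ends and by how much it can fail. When the noise is low, the privacy loss is governed by the number of steps in which a record is sampled, a point also made by \citet{dong}. As the probability of being sampled twice passes $\delta$, the required noise jumps. Most of our work goes into showing that nothing worse happens for any $T$ and $q$. The main tools are Ehrhard's inequality and the two inequalities of \citet{kalinin}.

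\subsection{Composed Sampled Gaussian Mechanism}

Write $m=1/\sigma$. Following \citet{subsampling}, we calibrate the noise with the pair
\[
P=\big((1-q)\mathcal N(0,1)+q\mathcal N(m,1)\big)^{\otimes T},\qquad Q=\mathcal N(0,I_T),
\]
which gives the exact guarantee for the removal of a record. Its privacy loss is $L(x)=\sum_{i}\ell(x_i)$, where $\ell(x)=\log(1-q+qe^{mx-m^2/2})$. Put
\[
\Psi(q,m):=\sup_E\big(P(E)-e^\epsilon Q(E)\big)=\E_P\big(1-e^{\epsilon-L}\big)_+ .
\]
This function increases strictly in both arguments, see \eqref{eq:UV} below. For $q>\delta$ we define $\sigma(q)=1/m(q)$ by $\Psi(q,m(q))=\delta$. Finally, let
\[
\omega:=\sqrt{\frac{\log(1/\delta)}{\epsilon+\log(1/\delta)}},\qquad \rho:=\max\{1,\sqrt2-\omega\}.
\]
Note that $\rho>1$ exactly when $\epsilon>(2+2\sqrt2)\log(1/\delta)$.

\begin{theorem}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] Fix $T\ge2$. For all sufficiently small $\delta$ and all $\epsilon\ge1$, there are rates $4\delta\le q_1<q_2\le(1+\eta)q_1$ with $\sigma(q_2)/\sigma(q_1)\ge\sqrt2-\omega-\eta$.
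\end{enumerate}
Conversely, there is $\delta_0(\eta)>0$ such that the following holds for all $\delta\le\delta_0(\eta)$, $\epsilon\ge4\delta$ and $T\ge1$.
\begin{enumerate}
\item[(ii)] If $\epsilon\le(2+2\sqrt2-\eta)\log(1/\delta)$, then $\seff$ is strictly decreasing on $[4\delta,1]$.
\item[(iii)] For all $4\delta\le q_1<q_2\le1$,
\[
\frac{\sigma(q_2)}{\sigma(q_1)}<\max\Big\{\frac{q_2}{q_1},\ \min\{\rho+\eta,\sqrt2\}\Big\}.
\]
\end{enumerate}
\end{theorem}

Consequently, as $\delta\to0$ and uniformly in $\epsilon\ge4\delta$,
\[
\sup_{T\ge1}\ \sup_{4\delta\le q_1\le q_2\le1}\frac{\seff(q_2)}{\seff(q_1)}=\rho+o(1).
\]
So a smaller batch can save almost half of the noise variance, but no more. Part (iii) also gives $\seff(q_2)<\seff(q_1)$ whenever $q_2\ge\sqrt2\,q_1$. Since $\sigma$ is increasing, part (i) shows that this $\sqrt2$ cannot be lowered.

\section{Proof of Theorem}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z,Z_i$ be standard normal variables. Let $N\sim\mathrm{Bin}(T,q)$ count the steps in which the record is sampled. We write
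\[
\lambda=qT,\quad \pi_k=\Pr(N=k),\quad w_k=k\pi_k,\quad u=\frac{m^2}2+\log q,\quad \Lambda=\log\frac{\min(1,\epsilon)}{\delta}.
\]
The letters $c,C$ denote positive constants that may change from line to line. When we argue along a sequence of parameters, constants may depend on the sequence, and we pass to subsequences freely. We will use that a binomial variable is at least the integer part of its mean with probability at least $1/2$.

We have $\ell(m+y)=\log(1-q+e^{u+my})$. Hence, under $P$ and given $N=k$,
\begin{equation}\label{eq:L}
ku+m\sum_{i\le k}Z_i+(T-k)\log(1-q)\ \le\ L\ \le\ \sum_{i\le k}(u+mZ_i)_++k+B,
\end{equation}
where $B$ is the loss of the other $T-k$ steps. Since $\E e^B=1$, we have $\Pr(B>t)\le e^{-t}$. We begin with the example.

\begin{proof}[Proof of part (i)]
Fix a small $\gamma>0$. Define $q_1$ by $\Pr(N\ge2)=(1-\gamma)\delta$ and $q_2$ by $\Pr(N\ge2)=(1+\gamma)\delta$. As $\delta\to0$, we have $\log(1/q_i)=\Lambda/2+O(1)$ and $(q_2/q_1)^2\to(1+\gamma)/(1-\gamma)$.

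At the rate $q_1$, put $Q_i=\mathcal N(me_i,I_T)$ and $\epsilon'=\log((e^\epsilon-1)/\lambda)=\epsilon+\Lambda/2+O(1)$. For every event $E$,
\[
P(E)-e^\epsilon Q(E)\le(1-\gamma)\delta+q_1\sum_i\big(Q_i(E)-e^{\epsilon'}Q(E)\big)\le(1-\gamma)\delta+\lambda\Phi\Big(\frac m2-\frac{\epsilon'}m\Big).
\]
The solution of $\lambda\Phi(-z)=\gamma\delta$ is $z=(1+o(1))\sqrt\Lambda$. Therefore
\[
m(q_1)\ge\sqrt{z^2+2\epsilon'}-z=\big(\sqrt2-\omega-o(1)\big)\sqrt{\epsilon+\Lambda}.
\]
At the rate $q_2$, take $m=(1+\gamma)\sqrt{\epsilon+\Lambda}$, so that $2u\ge\epsilon+2\gamma(\epsilon+\Lambda)-O(1)$. Given $N\ge2$, \eqref{eq:L} shows that $L\ge\epsilon+\gamma\Lambda$ with probability $1-o(1)$. Thus $\Psi(q_2,m)\ge(1+\gamma-o(1))\delta>\delta$, and $m(q_2)\le(1+\gamma)\sqrt{\epsilon+\Lambda}$. All error terms are uniform in $\epsilon\ge1$, so it remains to take $\gamma$ small.
\end{proof}

From now on $\epsilon,q\ge4\delta$ and $m=m(q)$. We use three known results.

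\begin{enumerate}
\item[(A)] \citet{kalinin} proved that $m^2/2<\log(1+(e^\epsilon-1)/q)$ for $T=1$. More steps can only decrease $m(q)$, so for every $T$,
\begin{equation}\label{eq:K1}
u\le\ell(m)<\epsilon .
\end{equation}
Lemma 2 of the same paper states that
\begin{equation}\label{eq:K2}
\tfrac14\min(\tau,1)+(1+\tau)\,\Phi\big(-\sqrt{2\log(1+\tau)}\big)<\tfrac12\qquad\text{for }\tau>0.
\end{equation}
\item[(B)] \citet{ehrhard} proved that $\Phi^{-1}(Q(\cdot))$ is concave under Minkowski convex combinations of convex sets. In particular, $\psi_f(s):=\Phi^{-1}(Q(f\le s))$ is concave for every convex $f$. If also $\E_Qe^f=1$, then $\psi_f(s)\ge\sqrt{2s}$ for $s\ge0$. This is Theorem 1.4 of \citet{gozlan}, who credit it also to van Handel.
\item[(C)] \citet{zubkov} proved that $\Pr(N\ge j)\ge\Phi(-\sqrt{2D(j)})$ for integers $\lambda<j<T$, where $D(j)=j\log\frac j\lambda+(T-j)\log\frac{T-j}{T-\lambda}$.
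\end{enumerate}

The optimal event is $A=\{L>\epsilon\}$. We introduce the auxiliary function
\[
g(\theta):=\Phi^{-1}\big(\mathcal N(\theta,I_T)(A)\big).
\]
It is smooth, symmetric and strictly increasing in each coordinate. It is $1$-Lipschitz by the Neyman--Pearson lemma. It is convex by (B), because the complement of $A$ is convex. Let $\mathbf 1_k=e_1+\dots+e_k$, and put
\[
g_k=g(m\mathbf 1_k),\qquad d_k=g_k-g_{k-1},\qquad s_k=m\,\partial_1g(m\mathbf 1_k).
\]
The first $k$ partial derivatives at $m\mathbf 1_k$ are equal, so
\begin{equation}\label{eq:slope}
g_k-g_j\le(k-j)s_k\le(k-j)\,m/\sqrt k\qquad(j<k).
\end{equation}
Set $\alpha=Q(A)=\Phi(g_0)$ and $\beta=P(A)=\E\,\Phi(g_N)$, so that $\beta=\delta+e^\epsilon\alpha$.

The set $\{L=\epsilon\}$ is null. Hence, for $q<1$, $\Psi$ is continuously differentiable and its derivatives can be computed with $A$ held fixed:
\begin{equation}\label{eq:UV}
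U:=q\,\partial_q\Psi=\sum_{k\ge1}w_k\big(\Phi(g_k)-\Phi(g_{k-1})\big),\qquad V:=m\,\partial_m\Psi=\sum_{k\ge1}w_k\phi(g_k)s_k .
\end{equation}
Then $d\log\sigma/d\log q=U/V$. We call a rate $q\in[4\delta,1)$ \emph{bad} if $U\ge V$, that is, if $\seff'(q)\ge0$. Since $s_k\ge d_k$, a bad rate satisfies
\begin{equation}\label{eq:bad}
\sum_{k\ge1}w_k\Gamma_k\le0,\qquad\text{where}\quad\Gamma_k:=\int_{g_{k-1}}^{g_k}\big(\phi(g_k)-\phi(t)\big)\,dt .
\end{equation}
If $g_k\le0$, then
\begin{equation}\label{eq:gain}
\Gamma_k=\phi(g_k)\int_0^{d_k}\big(1-e^{-|g_k|y-y^2/2}\big)\,dy>0 .
\end{equation}
So at a bad rate some $g_k$ is positive. Also, $\Gamma_k\ge\Phi(g_{k-1})-\Phi(g_k)$ for every $k$, which gives
\begin{equation}\label{eq:loss}
\sum_{k\ge n}w_k\Gamma_k\ge-\max_{k\ge n}w_k\qquad(n\ge1).
\end{equation}

First, we show that $A$ is a rare event.

\begin{lemma}[Size of $A$]\label{lem:size}
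We have $g_0\le-1/2$ and $\beta\le C\Lambda e^{-\Lambda}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $z=\psi_L(\epsilon)=-g_0$. By (B), $z>0$ and $\psi_L(s)\le zs/\epsilon$ for $s\ge\epsilon$. Hence
\[
\delta=\int_\epsilon^\infty e^sQ(L>s)\,ds\ge\frac{\epsilon e^\epsilon}{z}\int_z^\infty\Phi(-t)\,dt .
\]
For $z\le1/2$ the right side exceeds $0.39\,\epsilon>\delta$, so $z>1/2$. The last integral is then at least $c\alpha/z$, and $e^\epsilon\alpha\le C\delta z^2/\epsilon$. If $z^2\le2(\epsilon+\Lambda)$, this is at most $C\Lambda e^{-\Lambda}$. Otherwise $e^\epsilon\alpha\le e^{\epsilon-z^2/2}\le e^{-\Lambda}$. Finally, $\delta\le e^{-\Lambda}$.
\end{proof}

The next two lemmas exclude bad rates in two different regimes.

\begin{lemma}[Large noise]\label{lem:large}
There is an absolute constant $C_0$ such that $q$ is not bad whenever
\[
\Pr\big(g_N>-\tfrac14-m\big)\le e^{-C_0(1+m^2)} .
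\]
\end{lemma}

\begin{proof}
Suppose that $q$ is bad, and define
\[
n=\min\{k:g_k>0\},\qquad j_1=\max\{j:g_j\le-\tfrac18\},\qquad j_0=\min\{j:g_j>g_{j_1}-\tfrac18\}.
\]
By \eqref{eq:slope}, $g_{j_0}>-\frac14-m$. Thus $\Pr(N\ge j_0)\le e^{-C_0(1+m^2)}$, and $\lambda<j_0\le j_1<n$. For large $C_0$, (C) gives $D(j_0)\ge M^2m^2$ with $M=\sqrt{C_0/3}$.

Let $v=D'(j_0)=\log\frac{j_0(1-q)}{(T-j_0)q}$. Then $w_{j+1}\le e^{-v}w_j$ for all $j\ge j_0$. Since $D$ is convex, $D(\lambda)=0$ and $v\ge\log(j_0/\lambda)\ge1-\lambda/j_0$, we have $D(j_0)\le v(j_0-\lambda)\le nv\min(1,v)$. With $d=m/\sqrt n$, it follows that
\[
v\ge M\max(d,d^2).
\]
For $k\ge n$ we have $d_k\le d$, so $\Gamma_k\ge-d\,[\phi(\max(g_{k-1},0))-\phi(g_k)]$. The brackets are nonnegative and telescope. Together with \eqref{eq:loss}, this gives
\[
\sum_{k\ge n}w_k\Gamma_k\ge-w_n\min(1,d).
\]

Now let $J=n-j_1$. By \eqref{eq:slope}, $Jd\ge1/8$. Since $J(j_1+1)\ge n$, we also have $d_{j_1+1}\le\sqrt J\,d$. For $j_0\le j\le j_1$ we therefore have $-\frac14-\sqrt J\,d\le g_j\le-\frac18$, and \eqref{eq:gain} yields $\Gamma_j\ge ce^{-Jd^2}\min(d_j,1)^2$. Summing over these $j$,
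\[
\sum_j\min(d_j,1)\ge\frac18,\qquad\sum_j\frac1{w_j}\le\frac{e^{-vJ}}{w_n(1-e^{-v})} .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{j=j_0}^{j_1}w_j\Gamma_j\ge c\,w_n\min(1,v)\,e^{(v-d^2)J}\ge c\,w_n\min(1,d)\,e^{M/16},
\]
with $c$ independent of $C_0$. The other terms with $j<n$ are positive, so for large $C_0$ this contradicts \eqref{eq:bad}.
\end{proof}

\begin{lemma}[Small loss per sampled step]\label{lem:small}
If $m$ exceeds an absolute constant and $u\le m\sqrt{\log m}$, then $U\le3m^{-1/3}V$.
\end{lemma}

\begin{proof}
Let $R=\sum_{i\ge2}\ell(x_i)$. Then $A=\{x_1>t\}$, where $\ell(t)=\epsilon-R$, and $t=-\infty$ if there is no solution. Differentiating one coordinate at a time gives
\[
U=\lambda\,\E_P\big[\Phi(t)-\Phi(t-m)\big],\qquad V=\lambda\,\E_P\big[m\phi(t-m)\big].
\]
For $t>m$ we have $\Phi(t)-\Phi(t-m)\le\Phi(m-t)\le2\phi(t-m)$. It remains to treat the event $-\infty<t\le m$. On this event $R>0$ by \eqref{eq:K1}, so we may assume $T\ge2$.

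By (B), the function $Q(R\le s)=\Phi(\psi_R(s))$ is concave on $[0,\infty)$. So there $R$ has a nonincreasing density $f(s)$ under $Q$, and density $e^sf(s)$ under $P$. On $(-\infty,m]$, the density of $t$ under $P$ is therefore proportional to
\[
f(\epsilon-\ell(t))\,S'(t),\qquad S(t)=\frac1{1+e^{-m(t-x_*)}},\qquad x_*=m-\frac{u-\log(1-q)}m .
\]
The first factor is nondecreasing in $t$. For large $m$ the hypothesis forces $q\le1/2$, so $x_*\ge t_0:=m-\sqrt{\log m}-1$. Hence $S(m)\ge S(t_0+1)\ge\frac32S(t_0)$, and
\[
P(-\infty<t\le m)\le3\,P(t_0\le t\le m).
\]
On $[t_0,m]$ we have $m\phi(t-m)\ge m^{1/3}$, which finishes the proof.
\end{proof}

We can now locate the bad rates.

\begin{lemma}[Bad rates]\label{lem:bad}
Along any sequence of parameters with $\delta\to0$ and $q$ bad, we have $\epsilon\to\infty$, and eventually $\Lambda=\log(1/\delta)$, $m\ge c\sqrt\Lambda$ and $u>m\sqrt{\log m}$.
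\end{lemma}

\begin{proof}
Suppose first that $\Lambda$ is bounded, so $\epsilon=O(\delta)$. Then $P(E)-Q(E)\le O(\delta)$ for all events $E$. If $m\to0$, then $g_0\le-1/2$ gives $\Pr(g_N>-\frac14-m)\le C(\beta-\alpha)\to0$, contrary to Lemma~\ref{lem:large}. So let $m\ge c$. For $E=\{\sum_ix_i>0\}$,
\[
P(E)-Q(E)=\E\,\Phi\big(mN/\sqrt T\big)-\tfrac12\ge c\,\E\big(1-e^{-N/\sqrt T}\big)\ge c\big(1-e^{-q\sqrt T/2}\big).
\]
Thus $q\sqrt T=O(\delta)$. As $q\ge4\delta$, it follows that $T$ is bounded, $\lambda\asymp\delta$ and $\tau:=\epsilon/\lambda\asymp1$.

By the AM--GM inequality, $W:=\frac1T\sum_ie^{mx_i-m^2/2}$ exceeds $1+\tau$ on $A$. Applying (B) to the convex function $\log W$ gives $\alpha\le\Phi(-\sqrt{2\log(1+\tau)})$. Expanding $\delta=\beta-e^\epsilon\alpha$ to first order gives
\[
\Phi(g_1)=\delta/\lambda+(1+\tau)\alpha+o(1),\qquad\text{where}\quad c\le\delta/\lambda\le\tfrac14\min(\tau,1).
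\]
So eventually $g_1<0$, by \eqref{eq:K2}, and $\Phi(g_1)-\Phi(g_0)\ge c$. Hence $\Gamma_1\ge c$. Since $\max_{k\ge2}w_k=o(w_1)$, \eqref{eq:loss} contradicts \eqref{eq:bad}.

Therefore $\Lambda\to\infty$. By Lemma~\ref{lem:size},
\[
\Pr\big(g_N>-\tfrac14-m\big)\le\beta/\Phi(-\tfrac14-m)\le C\Lambda e^{m^2-\Lambda}.
\]
Now Lemma~\ref{lem:large} gives $m\ge c\sqrt\Lambda$, Lemma~\ref{lem:small} gives $u>m\sqrt{\log m}$, and \eqref{eq:K1} gives $\epsilon\to\infty$.
\end{proof}

Both sharp constants come from the next lemma. For $r\in[1,2]$, primes refer to the mechanism with parameters $(q/r,rm)$, which has the same effective noise as $(q,m)$. Note that
\begin{equation}\label{eq:prime}
u'=u+(r^2-1)m^2/2-\log r,\qquad\pi'_k\ge2^{-k}\pi_k .
\end{equation}

\begin{lemma}[Few sampled steps]\label{lem:few}
Consider a sequence with $\delta\to0$ and $\epsilon,m\to\infty$, and indices $1\le n\le T$ with $n=o(\sqrt\Lambda)$ and $g_n\ge-O(1)$. Then $\lambda\to0$. If in addition
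\[
n\ge2,\qquad u\ge-O(m),\qquad\delta=O(n\pi_n),\qquad\Psi(q/r,rm)\le\delta,
\]
then $r\le\sqrt2-\omega+o(1)$, and eventually $r<\sqrt2$.
\end{lemma}

\begin{proof}
Put $v=\Lambda/n$ and $y=\epsilon/n$, so that $n=o(v)$ and $\omega^2=v/(y+v)$. Taking $n$ disjoint blocks of $\lfloor T/n\rfloor$ steps and using Lemma~\ref{lem:size}, we get
\[
\big(1-e^{-\lambda/(2n)}\big)^n\le\Pr(N\ge n)\le\beta/\Phi(g_n)\le e^{-(1-o(1))\Lambda}.
\]
Hence $q\le\lambda\le e^{-(1-o(1))v}$, which proves the first claim.

Given $N=n$, the event $L>\epsilon$ has probability $\Phi(g_n)\ge c$. By the upper bound in \eqref{eq:L} and Markov's inequality, $y\le u_++O(m)$. With the bound on $q$, this gives
\begin{equation}\label{eq:y}
y\le u+O(m),\qquad y+v\le(1+o(1))\,m^2/2 .
\end{equation}

Next, consider the primed mechanism on the event $N'=n-1$. This event has probability at least $2^{-n}\pi_n/\lambda$, by \eqref{eq:prime} and $\pi_n\le2\lambda\pi_{n-1}$. The lower bound in \eqref{eq:L} gives
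\[
\delta\ge\tfrac12P'(L'\ge\epsilon+1)\ge\frac{\pi_n}{2^{n+1}\lambda}\,\Phi(-z),\qquad z=\frac{\epsilon+2-(n-1)u'}{rm\sqrt{n-1}} .
\]
Since $\delta=O(n\pi_n)$, we obtain $\Phi(-z)\le e^{O(n)}\lambda$, and so $z\ge(1-o(1))\sqrt{2v}$. By \eqref{eq:prime} and \eqref{eq:y}, the numerator of $z$ is at most $y-(r^2-1)m^2/2+O(nm)$. The last term contributes $O(\sqrt n)=o(\sqrt v)$ to $z$. Therefore
\begin{equation}\label{eq:main}
y\ge(r^2-1)\,m^2/2+(1-o(1))\,rm\sqrt{2v}.
\end{equation}
Insert the lower bound on $m$ from \eqref{eq:y} and divide by $y+v$. The result is $1-\omega^2\ge r^2-1+2r\omega-o(1)$, that is, $(r+\omega)^2\le2+o(1)$. If we instead insert $y\le m^2/2+O(m)$ into \eqref{eq:main}, we get $(2-r^2)m/2\ge(1-o(1))\sqrt{2v}-O(1)$, which is eventually positive.
\end{proof}

\begin{proof}[Proof of part (ii)]
If the claim fails, there is a sequence of bad rates with $\delta\to0$ and $\epsilon\le(2+2\sqrt2-\eta)\log(1/\delta)$. Lemma~\ref{lem:bad} applies to it. Let $n=\min\{k:g_k>0\}\ge1$. Then $\Pr(N\ge n)\le2\beta\to0$, so $\lambda<n$.

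Suppose that $n=1$, so that $\lambda\to0$. By \eqref{eq:K1}, $\ell(m-1)\le u-m+1<\epsilon-m+1$. Hence
\[
\Phi(g_1)\le\Pr(Z>-1)+\Pr(B>m-1)=\Phi(1)+o(1).
\]
So $g_1$ is bounded, while $g_0\to-\infty$. Thus $\Gamma_1\to\infty$, and \eqref{eq:loss} contradicts \eqref{eq:bad}.

So $n\ge2$. We have $T(1-q)\ge1-q^T\ge\Pr(N<n)\ge1/2$, which gives $T-n+1\le3T(1-q)$. Since $g_{n-1}\le0$, the lower bound in \eqref{eq:L} yields
\[
(n-1)u\le\epsilon+3T(1-q)\log\frac1{1-q}\le\epsilon+3\lambda\le\epsilon+3n .
\]
Hence $n=O(\Lambda/u)=o(\sqrt\Lambda)$, and $\lambda\to0$ by Lemma~\ref{lem:few}. In particular, $\pi_{j+1}\le2\lambda\pi_j$ for all $j$, and $w_j$ decreases for $j\ge1$.

Recall that $\Phi(x)\asymp\phi(x)/(1+|x|)$ for $x\le0$. If $1\le j<n$ and $\Phi(g_j)>2\Phi(g_{j-1})$, then $d_j\ge c/(1+|g_j|)$, and \eqref{eq:gain} gives $\Gamma_j\ge c\,\Phi(g_j)$. So \eqref{eq:bad} and \eqref{eq:loss} imply
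\[
n\pi_n\ge\sum_{j=1}^{n-1}\pi_j\Gamma_j\ge c\sum_{j=1}^{n-1}\pi_j\big(\Phi(g_j)-2\Phi(g_{j-1})\big)\ge c\,(\beta-\alpha-2\pi_n-4\lambda\beta).
\]
As $\alpha\le e^{-\epsilon}\beta=o(\beta)$, we get $\delta\le\beta=O(n\pi_n)$. Lemma~\ref{lem:few} with $r=1$ now gives $\omega\le\sqrt2-1+o(1)$. This means $\epsilon\ge(2+2\sqrt2-o(1))\log(1/\delta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $r_0=\min\{\rho+\eta,\sqrt2\}$, which is bounded away from $1$. It suffices to prove $\sigma(q_2)<r\sigma(q_1)$ whenever $r\in[r_0,2]$ and $q_1<q_2\le rq_1$. Indeed, if $q_2/q_1\le r_0$ we take $r=r_0$, and any larger ratio is a product of equal ratios in $[r_0,r_0^2]$.

Suppose that $\sigma(q_2)\ge r\sigma(q_1)$ along a sequence with $\delta\to0$. Our notation will refer to $q=q_2$. We have $q/r\le q_1$ and $rm\le m(q_1)$. By monotonicity of $\Psi$, and by \eqref{eq:K1} at $q_1$,
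\begin{equation}\label{eq:feas}
\Psi(q/r,rm)\le\delta,\qquad u'<\epsilon .
\end{equation}
By the mean value theorem, $(q_1,q_2)$ contains bad rates. Let $q_3$ be their supremum. By Lemma~\ref{lem:bad} and continuity, $\epsilon\to\infty$, $m(q_3)\ge c\sqrt\Lambda$ and $u(q_3)\ge0$. Since $\seff$ decreases on $[q_3,q_2]$, we have $m\ge m(q_3)/2$. Let $q_4$ be the last rate in $[q_3,q_2]$ with $u(q_4)\ge0$. Lemma~\ref{lem:small} applies on $(q_4,q_2)$ and shows that $m(q_4)=(1+o(1))m$. Altogether,
\begin{equation}\label{eq:regime}
m\ge c\sqrt\Lambda,\qquad-o(m^2)\le u\le m^2/2 .
\end{equation}
Let $k$ be the least integer with $\Pr(N>k)\le\delta/2$. Then $\lambda<k+1$ and
\begin{equation}\label{eq:half}
\sum_{j\le k}\pi_j\Phi(g_j)\ge\beta/2 .
\end{equation}

\emph{Case 1: $k\to\infty$.} By \eqref{eq:half}, $\Phi(g_k)\ge\delta/2$. Each of the events $\sum_{i\le k}|Z_i|>k+2\sqrt{k\Lambda}$ and $B>2\Lambda$ has probability at most $\delta^2$, the first by Gaussian concentration. So \eqref{eq:L} and \eqref{eq:regime} give
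\[
\epsilon\le ku+o(km^2).
\]
The count $N'$ is obtained from $N$ by keeping each sampled step with probability $1/r$. Hence $\Pr(N'\ge\lfloor k/r\rfloor)\ge\frac12\Pr(N\ge k)\ge\delta/4$. Put $j=\lfloor k/r^{3/2}\rfloor$. Binomial tails are log-concave, so eventually
\[
\Pr(N'\ge j)\ge(\delta/4)^{j/\lfloor k/r\rfloor}\ge4\delta .
\]
Moreover, $u'>0$ and $-T\log(1-q/r)\le\lambda/(r-1)=O(k)$. By \eqref{eq:L}, $P'(L'\ge ju'-O(k))\ge2\delta$. Since $2(1-e^{-1})>1$, \eqref{eq:feas} forces $ju'\le\epsilon+O(k)$. Thus $u'\le r^{3/2}u+o(m^2)$. By \eqref{eq:prime} and \eqref{eq:regime}, this gives $r^2-1\le r^{3/2}-1+o(1)$, which is false.

\emph{Case 2: $k$ is bounded.} By \eqref{eq:half}, some fixed $n\le k$ satisfies $\pi_n\Phi(g_n)\ge c\beta$. Then $\delta=O(\pi_n)$ and $\Phi(g_n)/\Phi(g_0)\ge ce^\epsilon\to\infty$, so $n\ge1$. By \eqref{eq:feas}, $P'(A)\le\delta+e^\epsilon\alpha=\beta$. By convexity of $g$,
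\[
P'(A)\ge\pi_n'\,\Phi\big(g(rm\mathbf 1_n)\big)\ge2^{-n}\pi_n\,\Phi\big(g_n+(r-1)(g_n-g_0)\big).
\]
Hence $\Phi(g_n+(r-1)(g_n-g_0))=O(\Phi(g_n))$. If $g_n\to-\infty$, this forces $|g_n|(g_n-g_0)=O(1)$. Then $\Phi(g_n)/\Phi(g_0)$ is bounded, which we have excluded.

So $g_n\ge-O(1)$, and \eqref{eq:L} gives $\epsilon\le n(u+O(m))_++O(1)$. As $\epsilon\to\infty$, we get $0<\epsilon/n\le u+O(m)$. For $n=1$ this contradicts $u'<\epsilon$. For $n\ge2$ all hypotheses of Lemma~\ref{lem:few} hold, and eventually $r<r_0$. This last contradiction completes the proof.
\end{proof}

\textbf{Remark.}

Our argument does not give an explicit $\delta_0$, but the estimates in part (i) can be evaluated directly. For $T=2$, $\delta=10^{-6}$ and $\epsilon=1000$ they give $\seff(0.00095)<26$ and $\seff(0.00103)>29$. Parts (ii) and (iii) concern the ordered pair $(P,Q)$ used by \citet{subsampling}; for the reversed pair, see Conjecture 12 of \citet{lebeda}. The example does not depend on this convention. There $L\ge T\log(1-q)>-\epsilon$, so the reversed pair imposes no constraint.

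\begin{thebibliography}{7}

\bibitem[Dong and \"Ozg\"ur(2026)]{dong}
A.~Dong and A.~\"Ozg\"ur.
\newblock Less random, more private: What is the optimal subsampling scheme for DP-SGD?
\newblock arXiv:2605.07072, 2026.

\bibitem[Ehrhard(1983)]{ehrhard}
A.~Ehrhard.
\newblock Sym\'etrisation dans l'espace de Gauss.
\newblock \emph{Mathematica Scandinavica}, 53:281--301, 1983.

\bibitem[Gozlan et~al.(2017)]{gozlan}
N.~Gozlan, M.~Madiman, C.~Roberto, and P.-M. Samson.
\newblock Deviation inequalities for convex functions motivated by the Talagrand conjecture.
\newblock arXiv:1706.08688, 2017.

\bibitem[Kalinin(2024)]{kalinin}
N.~P. Kalinin.
\newblock Notes on Sampled Gaussian Mechanism.
\newblock arXiv:2409.04636, 2024.

\bibitem[Lebeda et~al.(2024)]{lebeda}
C.~J. Lebeda, M.~Regehr, G.~Kamath, and T.~Steinke.
\newblock Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition.
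\newblock arXiv:2405.20769, 2024.

\bibitem[R\"ais\"a et~al.(2024)]{subsampling}
O.~R\"ais\"a, J.~J\"alk\"o, and A.~Honkela.
\newblock Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation.
\newblock \emph{International Conference on Machine Learning (ICML)}, 2024.

\bibitem[Zubkov and Serov(2013)]{zubkov}
A.~M. Zubkov and A.~A. Serov.
\newblock A complete proof of universal inequalities for the distribution function of the binomial law.
\newblock \emph{Theory of Probability and Its Applications}, 57(3):539--544, 2013.

\end{thebibliography}

\end{document}
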